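\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Bayesian Bandits with Delayed Feedback:\\ A Short Proof via Common Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha, Munagala and P\'al showed that the Bayesian multi-armed bandit problem
with horizon $T$, budgets, and feedback delays $o(T/\log T)$ has a polynomial
time $O(1)$ approximation. We give a short, self-contained proof of this
theorem. Our policy plays all surviving arms in common rounds of geometrically
growing size, and between rounds it waits for all outstanding feedback. No
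normal form for delayed policies and no scheduler is needed, and the delays
enter the analysis through one additive term.

The proof covers all delays $O(T/\log T)$, whatever the hidden constant, and it
compares against the optimum with instantaneous feedback. We also show that no
larger range is possible for that comparison.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the repeated allocation of a resource among alternatives of
unknown quality, when the result of each allocation is reported late. With
immediate reports this is the Multi-Armed Bandit (MAB) problem of
Robbins~\cite{Robbins}. Late reports were studied in sequential analysis by
Anderson~\cite{Anderson}, and the first approximation algorithm for Bayesian
bandits with delays is due to Guha, Munagala and P\'al~\cite{GMP}. Our purpose
is to give a simpler proof of their main theorem.

\subsection{Problem Statement and Motivating Example}
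We are given $n$ independent arms and a horizon of $T$ steps. The outcomes of
arm $i$ are i.i.d.\ samples from an unknown distribution with a known prior.
Each outcome is reported after a delay of $\delta_i$ steps, and the arm pays at
most its budget $B_i$ in total. A {\bf decision policy} chooses at most one arm
per step, using the reports it has received. We seek a policy of large expected
reward.

An example to keep in mind, taken from~\cite{GMP}, is online advertising. An arm
is an advertiser with a spending limit, a play shows an advertisement, and the
outcome is a purchase that may be recorded days later.

\subsection{Our Results and Techniques}
We begin with the closest work. Theorem~3 of~\cite{GMP} gives an $O(1)$
approximation when $\delta=\max_i\delta_i=o(T/\log T)$, in time polynomial in
$T$ and the sizes of the arms' state spaces. Its proof takes a delayed
single-arm policy through three normal forms (block structured, delay-free and
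well-structured) and truncates it. It then solves a time-indexed linear program
(LP) and interleaves the arms by a priority scheme. Guha and
Munagala~\cite[Theorem~16]{GM13} obtain the factor $2+o(1)$ for
$\delta=o(\sqrt T)$, and $O(1)$ for $\delta\le T/(48\log T)$; their single-arm
policies already double the amount of exploration. Recently, in a study of
episodic bandits whose budgets count plays, Guha~\cite{Guha26} used an LP that
ignores the delays within an episode and obtained a factor tending to $2$ when
$\delta\log\delta=o(T)$. This condition is equivalent to
$\delta=o(T/\log T)$.\footnote{Our account of~\cite{GM13,Guha26} rests on their
stated results, overviews and models. We have not examined their proofs for
delayed feedback, which may share further ideas with ours. We claim no priority
for the delay-free relaxation or for the factor $2$.}

Our results are as follows.
\begin{itemize}
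\item In Sections~\ref{sec:trunc} and~\ref{sec:main} we prove the theorem
of~\cite{GMP}, with arbitrary priors, budgets and unequal delays, under the
weaker hypothesis $\delta=O(T/\log T)$. The only outside result used is that
linear programs can be solved in time polynomial in their encoding
length~\cite{Khachiyan}.
\item Two appendices, which the main proof does not use, show what the
simplification costs. The same rounds still give the factor $2+o(1)$ for
$\delta=o(T/\log T)$ (Appendix~\ref{app:two}). For $\delta=\omega(T/\log T)$,
no policy can guarantee a constant fraction of the delay-free optimum
(Appendix~\ref{app:tight}). Our method therefore does not reach the range
$O(T/\log\log T)$ announced without proof in a footnote of~\cite{GMP}.
\end{itemize}

The main point is that {\em the arms need not be interleaved}. It is natural to
fill one arm's waiting time with plays of the others, but then each arm runs on
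its own clock and a scheduler has to settle their conflicts. We instead round
every arm's delay-free stopping time up to one geometric grid. This multiplies
the number of plays by at most a constant, and leaves $O(\log T)$ decision
points that are {\em shared by all arms}. The whole system can afford to stand
still at each of them. No feedback is then outstanding when a decision is made,
and the time of a play is bounded by adding up what precedes it.

\subsection{Other Related Work}
The individual tools are known. The LP over single-arm policies goes back to
Whittle~\cite{Whittle}, and scaling an LP solution down to leave spare capacity
is standard in stochastic packing~\cite{DGV,GM07}. Lemma~\ref{lem:trunc} is a
form of the Truncation Theorem of~\cite{GMP}. We prove it directly, through what
Farias and Madan~\cite{FM} call decreasing returns. Playing ahead and passing
stored outcomes to a simulated policy appears in~\cite{GMP} and in the reductions
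of Joulani, Gy\"orgy and Szepesv\'ari~\cite{JGS}. Eliminating arms on a common
geometric grid is familiar from regret bounds for batched
bandits~\cite{PRCS,GHRZ}.

\section{Preliminaries}
\label{sec:prelim}
Let $T\ge2$. Each arm $i$ independently draws a distribution $D_i$ on the
nonnegative reals from its prior $\D_i$. Given $D_i$, its outcomes
$X_{i1},\dots,X_{iT}$ are i.i.d.\ from $D_i$. We regard them as drawn in advance,
so that the $k$th play of arm $i$ has outcome $X_{ik}$ whenever it is made. The
outcome of a play at step $t$ can be used from step $t+\delta_i+1$ on. As
in~\cite{GMP}, a policy may randomize and may wait. Let $\OPT$ be the optimal
expected reward, and let $\OPT_0$ be the optimum when all delays are zero. Since
information can be ignored, $\OPT\le\OPT_0$.

\medskip\noindent{\bf Budgets.}
Let $S_{ik}=X_{i1}+\dots+X_{ik}$. The $k$th play of arm $i$ earns
\[
Y_{ik}=g_i(S_{i,k-1},X_{ik}),\qquad\text{where }\ g_i(s,x)=\min\{x,\max\{B_i-s,0\}\}.
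\]
We use only that $g_i$ is nonnegative and non-increasing in $s$. So the proof
also covers $B_i=\infty$, and the convention of~\cite{GMP} in which plays pay in
full until the budget has been exceeded.

\medskip\noindent{\bf Input: Posterior Spaces.}
As in~\cite{GMP}, arm $i$ is given by a DAG $\S_i$ with root $\rho_i$, whose
edges correspond to outcomes. A state at depth $k<T$ records $k$, the posterior
and the remaining budget after $k$ outcomes. Conditioned on any outcomes leading
to state $u$, the next play has expected reward $r_u$ and leads to state $v$ with
probability $p_{uv}$. Polynomial time means $\mathrm{poly}(T,\sum_i|\S_i|)$.

\medskip\noindent{\bf Single-arm Policies.}
We need these only for instantaneous feedback, where the sole decision is when
to quit. Each arm has its own independent coins, tossed in advance.

\begin{definition}
A {\em stopping rule} for arm $i$ is a random variable $N_i\in\{0,\dots,T\}$ such
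that each event $\{N_i\ge k\}$ is determined by the arm's coins and
$X_{i1},\dots,X_{i,k-1}$. Its {\em reward} is $R_i=\E\sum_{k=1}^{N_i}Y_{ik}$.
\end{definition}

\section{The Truncation Lemma}
\label{sec:trunc}
A stopping rule that is cut short keeps a proportional share of its reward.

\begin{lemma}
\label{lem:trunc}
For every stopping rule $N_i$ and every integer $m\le T$,
\[
\E\sum_{k=1}^{\min\{N_i,m\}}Y_{ik}\ \ge\ \frac mT\,R_i .
\]
\end{lemma}
\begin{proof}
For $m\le0$ the sum is empty and the claim is trivial. Drop the index $i$ and let
$a_k=\E[\ind\{N\ge k\}\,Y_k]$. For $1\le k<T$,
\[
a_{k+1}=\E\big[\ind\{N\ge k+1\}\,g(S_k,X_{k+1})\big]
\le\E\big[\ind\{N\ge k\}\,g(S_{k-1},X_{k+1})\big]=a_k .
\]
The last equality holds because exchanging $X_k$ with $X_{k+1}$ preserves the
joint law and changes neither $\{N\ge k\}$ nor $S_{k-1}$. Hence
$a_1+\dots+a_m\ge\frac mT(a_1+\dots+a_T)$, which is the claim.
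\end{proof}

\section{Bandits with Delayed Feedback}
\label{sec:main}
\begin{theorem}
\label{thm:main}
Fix a rational $b>1$, and suppose that $\delta\log_bT\le T/2$. In polynomial time
we can compute a policy for the Bayesian MAB problem with budgets and delayed
feedback whose expected reward is at least $\OPT_0/(16b)\ge\OPT/(16b)$.
\end{theorem}

If $\delta\le CT/\log_2T$ for a positive integer $C$, we may take $b=4^C$. Thus
the factor is constant whenever $\delta=O(T/\log T)$, which implies Theorem~3
of~\cite{GMP}. The reader may keep $b=2$ in mind. We compute stopping rules as if
there were no delays (Step~1), run them in common rounds (Step~2), and count the
plays that fit in the horizon (Step~3).

\subsection{Step 1: The Delay-Free LP}
We use the standard relaxation, with one variable for each state of each arm:
\[
\LP=\max\Big\{\sum_ur_uy_u\ \Big|\ \sum_uy_u\le T,\quad 0\le y_v\le x_v\ \text{ for all }v\Big\}.
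\]
Here $x_v$ stands for $1$ if $v$ is a root, and for $\sum_uy_up_{uv}$ otherwise.

\begin{lemma}
\label{lem:lp}
We have $\OPT_0\le\LP$. For any rational $\alpha\in(0,1]$ we can compute in
polynomial time stopping rules with $\sum_i\E N_i\le\alpha T$ and
$\sum_iR_i=\alpha\LP$.
\end{lemma}
\begin{proof}
Given a policy with instantaneous feedback, let $y_u$ be the probability that it
makes a play in state $u$. The arms are independent and a play is chosen before
its outcome is seen, so this play earns $r_u$ in expectation and leads to $v$
with probability $p_{uv}$. Hence $x_v$ is the probability of reaching $v$, the
vector $y$ is feasible, and its value is the reward of the policy.

For the second claim, let $y$ be $\alpha$ times an optimal solution; it is still
feasible. In state $v$, let the rule play with probability $y_v/x_v$ (where
$0/0=0$) and otherwise quit. It also quits after $T$ plays. By induction on
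depth, it reaches $v$ with probability $x_v$ and plays there with probability
$y_v$. So $\sum_i\E N_i=\sum_uy_u\le\alpha T$ and
$\sum_iR_i=\sum_ur_uy_u=\alpha\LP$.
\end{proof}

\subsection{Step 2: Playing in Common Rounds}
Take the rules of Lemma~\ref{lem:lp} with $\alpha=1/(4b)$, and let
$L=\lfloor\log_bT\rfloor$. Our policy executes the first $T$ steps of the
schedule in Figure~\ref{fig:rounds}. For $b=2$, round $\ell$ simply gives
$2^\ell$ plays to each arm whose rule has not yet quit.

\begin{figure}[htbp]
\centerline{\framebox{
\begin{minipage}{5.5in}
For rounds $\ell=0,1,\dots,L$:
\begin{enumerate}
\item If $\ell\ge1$, wait for $\delta$ steps.
\item For $i=1,\dots,n$: if $N_i\ge b^\ell$, make the $k$th play of arm $i$ for
each integer $k$ with $b^\ell\le k<b^{\ell+1}$.
\end{enumerate}
\end{minipage}}}
\caption{\label{fig:rounds}The schedule {\bf Rounds}.}
\end{figure}

The test $N_i\ge b^\ell$ uses only available information. For $\ell=0$ it depends
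on the coins alone. For $\ell\ge1$, an arm that failed an earlier test fails this
one. An arm that passed all earlier tests has made all its plays numbered
$k<b^\ell$, and after the wait their outcomes are known. Running the stopping
rule on these outcomes decides whether $N_i\ge\lceil b^\ell\rceil$.

\subsection{Step 3: Counting the Plays}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the whole schedule, including any part after step $T$. Let $M_j$ be the
number of plays it assigns to arm $j$. This is a function of $N_j$. Moreover
$M_j\le bN_j$, since a play of arm $j$ in round $\ell$ has number
$k<b^{\ell+1}\le bN_j$.

Fix an arm $i$ and let $1\le k\le N_i$. The $k$th play of arm $i$ is scheduled in
round $\lfloor\log_bk\rfloor$. It is preceded by $k-1$ plays of arm $i$, at most
$\sum_{j\ne i}M_j$ plays of other arms, and at most $\delta L$ waiting steps. So
it falls within the horizon whenever
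\begin{equation}
\label{eq:K}
k\ \le\ K_i:=T-\delta L-\sum_{j\ne i}M_j .
\end{equation}
The integer $K_i$ is at most $T$ and is independent of the outcomes and coins of
arm $i$. Rewards are nonnegative, so by conditioning on $K_i$ and applying
Lemma~\ref{lem:trunc}, the expected reward from arm $i$ is at least
\begin{equation}
\label{eq:share}
\E\sum_{k=1}^{\min\{N_i,K_i\}}Y_{ik}\ \ge\ \frac{\E K_i}{T}\,R_i .
\end{equation}
Finally, $\E K_i\ge T-T/2-b\alpha T=T/4$. Summing over the arms, the policy earns
at least
\[
\frac14\sum_iR_i=\frac{\LP}{16b}\ge\frac{\OPT_0}{16b}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Anderson} T.~W. Anderson. Sequential analysis with delayed observations.
{\em J. Amer. Statist. Assoc.}, 59, 1964.

\bibitem{BGLMNR} N.~Bansal, A.~Gupta, J.~Li, J.~Mestre, V.~Nagarajan and A.~Rudra.
When LP is the cure for your matching woes: Improved bounds for stochastic
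matchings. {\em Algorithmica}, 63, 2012.

\bibitem{DGV} B.~C. Dean, M.~X. Goemans and J.~Vondr\'ak. Approximating the
stochastic knapsack problem: The benefit of adaptivity. {\em Math. Oper. Res.},
33, 2008.

\bibitem{FM} V.~F. Farias and R.~Madan. The irrevocable multiarmed bandit problem.
{\em Oper. Res.}, 59:383--399, 2011.

\bibitem{GHRZ} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits
problem. In {\em NeurIPS}, 2019. arXiv:1904.01763.

\bibitem{Guha26} S.~Guha. Planned restlessness: Delayed meta bandits with budgets.
arXiv:2610.38955, 2026.

\bibitem{GM07} S.~Guha and K.~Munagala. Approximation algorithms for budgeted
learning problems. In {\em STOC}, 2007.

\bibitem{GM13} S.~Guha and K.~Munagala. Approximation algorithms for Bayesian
multi-armed bandit problems. arXiv:1306.3525, 2013.

\bibitem{GMP} S.~Guha, K.~Munagala and M.~P\'al. Multi-armed bandit problems with
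delayed feedback. arXiv:1011.1161, 2010.

\bibitem{JGS} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. Online learning under
delayed feedback. In {\em ICML}, 2013. arXiv:1306.0686.

\bibitem{Khachiyan} L.~G. Khachiyan. A polynomial algorithm in linear programming.
{\em Soviet Math. Dokl.}, 20, 1979.

\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit
problems. {\em Ann. Statist.}, 44, 2016. arXiv:1505.00369.

\bibitem{Robbins} H.~Robbins. Some aspects of the sequential design of experiments.
{\em Bull. Amer. Math. Soc.}, 58, 1952.

\bibitem{Whittle} P.~Whittle. Restless bandits: Activity allocation in a changing
world. {\em J. Appl. Probab.}, 25A, 1988.
\end{thebibliography}

\appendix

\section{Recovering the Factor 2}
\label{app:two}
Instead of scaling the LP solution down, we can split the arms into random groups
and serve one group after another. Each arm is then preceded by about half of the
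others. Random orders are used in a similar way for stochastic
matching~\cite{BGLMNR}.

\begin{theorem}
Let $\eta=(\delta\log_2T)/T$. For every integer $1\le G\le T$ we can compute in
polynomial time a policy with expected reward at least
$\big(\frac12-\frac2G-G^2\eta\big)\LP$. In particular, there is a $(2+o(1))$
approximation when $\delta=o(T/\log T)$.
\end{theorem}
\begin{proof}
Take $\alpha=1$ and $b=1+1/G$. Since $b^G\ge2$, we have $L\le G\log_2T$. Give each
arm $i$ an independent uniform label $c_i\in\{1,\dots,G\}$. Run {\bf Rounds} on
the arms labelled $1$, then on those labelled $2$, and so on, stopping after step
$T$. The count in Step~3 now gives~\eqref{eq:K} with
\[
K_i=T-G\delta L-\sum_{j\ne i}\ind\{c_j\le c_i\}\,M_j .
\]
This is again independent of the outcomes and coins of arm $i$,
so~\eqref{eq:share} holds. For $j\ne i$ we have $\Pr[c_j\le c_i]=b/2$, and
$\sum_j\E M_j\le bT$. Therefore
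\[
\frac{\E K_i}{T}\ge1-G^2\eta-\frac{b^2}2\ge\frac12-\frac2G-G^2\eta .
\]
Summing~\eqref{eq:share} over the arms proves the bound. If $\eta\to0$, let
$G\to\infty$ slowly enough that $G^2\eta\to0$.
\end{proof}

\section{Tight Example for the Range of Delays}
\label{app:tight}
\begin{theorem}
If $\delta=\omega(T/\log T)$, there are instances without budgets, with all delays
equal to $\delta$, on which $\OPT_0/\OPT\to\infty$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Take $T$ arms and a small $\epsilon>0$. Each arm is {\em good} with probability
$\epsilon$ and {\em bad} otherwise. A good arm has outcome $1/\epsilon$ with
probability $\epsilon$. A bad arm draws $\theta$ uniformly from $[0,1]$ and has
outcome $\epsilon^2$ with probability $\theta$. All other outcomes are $0$. Thus
a good arm has mean $1$, and a bad arm begins with $m$ zeros with probability
$1/(m+1)$.

\medskip\noindent{\bf Without delays.}
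Let $H=\sum_{k=1}^T1/k$. Start each arm with probability $1/(H+\epsilon T)$, and
play it until it shows $\epsilon^2$ or has been played $T$ times. Then
$\E N_i\le1$, so these rules give a feasible LP solution. Its value is at least
$\epsilon T^2/(H+\epsilon T)$. The proof of Theorem~\ref{thm:main}, with zero
delays and $b=2$, gives
\[
\OPT_0\ge\frac{\LP}{32}\ge\frac{\epsilon T^2}{32(H+\epsilon T)} .
\]

\medskip\noindent{\bf With delays.}
Fix a policy. The {\em silent run} for arm $i$ is its execution when all outcomes
of arm $i$ are $0$ and all other arms are bad. Let $Z_i$ be the number of plays of
arm $i$ in that run. Bad arms earn at most $\epsilon^2T$ in total. Given that arm
$i$ is good, its expected reward equals its expected number of plays, and the
conditions of the silent run fail with probability at most $2\epsilon T$. So the
policy earns at most
\[
\epsilon\sum_i\E Z_i+3\epsilon^2T^3 .
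\]

Cut the horizon into $q=\lceil T/(\delta+1)\rceil$ blocks of at most $\delta+1$
steps. Decisions in a block depend only on coins and on outcomes from earlier
blocks. Now let all arms be bad, and condition on the coins and on every arm other
than $i$. Let $m_j$ count the plays of arm $i$ in the first $j$ blocks of its
silent run, so that $m_0=0$ and $m_q=Z_i$. If arm $i$ begins with $m_{j-1}$ zeros,
the true run makes the same plays as the silent run through block $j$. Hence the
expected number of plays of arm $i$ is at least
\[
\sum_{j=1}^q\frac{m_j-m_{j-1}}{m_{j-1}+1}\ \ge\ f(Z_i)\ \ge\ \frac{f(T)}{T}\,Z_i,
\qquad\text{where }f(z)=q\big((z+1)^{1/q}-1\big).
\]
The first inequality is the AM--GM inequality for the ratios
$(m_j+1)/(m_{j-1}+1)$. The second holds because $f$ is concave and $f(0)=0$. There
are at most $T$ plays in all, so $\sum_i\E Z_i\le T^2/f(T)$, and
$\OPT\le\epsilon T^2/f(T)+3\epsilon^2T^3$.

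For $\epsilon$ small enough in terms of $T$, the two bounds give
$\OPT_0/\OPT\ge f(T)/(64H)$. Since $e^x-1\ge x^2/2$ for $x\ge0$, we have
$f(T)\ge\ln^2(T+1)/(2q)$. As $H=O(\log T)$ and $q=o(\log T)$, the ratio tends to
infinity.
\end{proof}

\end{document}
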